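# The Polynomial-Time Limits of Joint Matrix Schur Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best exponent with which $d\times d$ matrices can be jointly triangularized in polynomial time. If some orthonormal basis leaves a relative residual $\sigma$ below the diagonal, our algorithm finds one that leaves $\sigma^{1/d}$, up to a quasi-polynomial factor. It needs no commutativity, eigengap or initialization. Improving the exponent to $1/d^{1-\gamma}$ is NP-hard for every $\gamma>0$, already for two matrices. At every constant noise level, even a residual of order $1/\sqrt{\log(1/\sigma)}$ is NP-hard to reach. For noisy jointly diagonalizable matrices, as they arise in tensor decomposition, the algorithm's residual is linear in the noise and in the condition number of the factors. We prove that some power of this condition number is unavoidable.

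## 1. Introduction

Tensor decomposition, polynomial root finding and harmonic retrieval all lead to a set of matrices whose joint eigenvalues are the unknowns (De Lathauwer et al., 2004; Corless et al., 1997; Haardt & Nossek, 1998). In practice one observes

$$\hat M_k=Z\Lambda_kZ^{-1}+W_k,\qquad k=1,\dots,m,\tag{1}$$

where $Z$ is an invertible $d\times d$ matrix, the $\Lambda_k$ are diagonal and the $W_k$ are noise. Colombo & Vlassis (2016a) obtain such matrices from the slices of a tensor and estimate its factors by minimizing

$$\mathscr L(U)=\sum_{k=1}^m\|\mathrm{low}(U^*\hat M_kU)\|^2\tag{2}$$

over orthogonal $U$. The domain is compact, and the minimum is at most $\sum_k\|W_k\|^2$, however ill-conditioned $Z$ is.

The question left open is whether a solution of this quality can be found efficiently. Colombo & Vlassis (2016a) observe that local search is nearly insensitive to its starting point. In a companion paper (2016b) they give a guarantee for small noise, and they expect exact minimization to be hard in general. Hardness of exact minimization would still leave room for a good approximation algorithm, which is all that the applications need.

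This paper makes three contributions. (1) We give a polynomial-time algorithm for (2) with a guarantee on every input, and we show that its exponent $1/d$ is optimal up to a factor $d^{o(1)}$. (2) We show that the hardness is present at constant noise levels, with a bound that does not depend on the dimension. (3) In the model (1), we show that no efficient algorithm reaches a residual proportional to the noise, unless P = NP. The best attainable amplification lies between two fixed powers of the condition number of $Z$.

**Notation.** The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and "unitary" means orthogonal over $\mathbb R$. We write $\mathrm{low}(A)$ for the strictly lower triangular part of $A$, $\|A\|$ for the Frobenius norm, $\|A\|_2$ for the spectral norm and $\kappa(A)$ for the spectral condition number. A tuple $\mathscr M=(M_1,\dots,M_m)$ has $\|\mathscr M\|^2=\sum_k\|M_k\|^2$. The symbol $O(x)$ denotes a number or matrix of norm at most an absolute constant times $x$. In $O^*(x)$ the constant is replaced by a fixed polynomial in $d$ and $m$. We assume $d\ge2$.

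## 2. Joint Schur decomposition as an approximation problem

### 2.1. The computational problem

For a tuple $\mathscr M$, call $r(U)=\sqrt{\mathscr L(U)}$ the *residual*, and let $\rho_{\mathbb F}(\mathscr M)$ be its minimum over unitary matrices with entries in $\mathbb F$. Equivalently, $\rho_{\mathbb F}$ is the distance to the nearest tuple that is jointly triangularizable over $\mathbb F$.

Inputs are rational and time is measured in bit operations. An algorithm specifies $U$ by a rational basis, which is then orthonormalized by Gram–Schmidt. The value $\mathscr L(U)$ is rational and can be evaluated exactly. An algorithm *has guarantee* $g$ if, given $\mathscr M$ and $\sigma\in(0,1]$,

$$\rho_{\mathbb F}(\mathscr M)\le\sigma\|\mathscr M\|\quad\Longrightarrow\quad r(U)\le g\,\|\mathscr M\|.$$

A randomized algorithm must succeed with probability at least $1/2$. We call a task NP-hard if a polynomial-time algorithm for it implies P = NP, or RP = NP in the randomized case.

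### 2.2. Main theorems

All statements hold over both fields. Below, $\chi=m^{O(1)}d^{O(\log d)}$, $p$ is any polynomial, and $\gamma$ is any constant in $(0,1)$.

**Theorem 1.**

*(a) There is a randomized polynomial-time algorithm with guarantee $\chi\,\sigma^{1/d}$.*

*(b) The guarantee $2^{p(d)}\,\sigma^{1/d^{1-\gamma}}$ is NP-hard to achieve, already for $m=2$.*

**Theorem 2.** *There is an absolute constant $c>0$ such that the guarantee*

$$\frac{c}{\sqrt{\log(1/\sigma)}}$$

*is NP-hard to achieve with $m=O(d)$. This holds for each fixed $\sigma\in(0,1/2]$, and also for $\sigma=2^{-\lfloor d^{1-\gamma}\rfloor}$.*

**Theorem 3.** *Let the input have the form (1) and norm at most 1. Suppose that bounds $\sum_k\|W_k\|^2\le\sigma^2$ and $\kappa(Z)\le\kappa$ are given.*

*(a) A randomized polynomial-time algorithm returns $U$ with $r(U)\le\chi\,\kappa\,\sigma$.*

*(b) There is an absolute constant $c>0$ such that it is NP-hard to return $U$ with*

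$$r(U)\le2^{p(d)}\,\kappa^{c}\,\sigma^{0.99},$$

*even for $m=2$ and real $Z,\Lambda_k$. With $p(d)$ in place of $2^{p(d)}$, this remains true when $1/\sigma$, $\kappa$ and the inverse of the joint eigengap are bounded by a polynomial in $d$.*

**Corollary 1.** *The distance from a $d\times d\times3$ tensor to the tensors of rank at most $d$ is NP-hard to approximate within a factor $2^{p(d)}$.*

**Remarks.** Theorems 1 and 2 locate the input precision that the problem requires. For $m$ polynomial in $d$, data that are triangularizable to $O(d\log^2d)$ bits can be triangularized efficiently to relative residual $1/d$. For data that are triangularizable to $d^{1-\gamma}$ bits, the same task is NP-hard.

Theorem 3(b) rules out a backward stable polynomial-time algorithm for the simultaneous Schur form of two commuting matrices known up to small errors. It does so even though the computed triangular matrices are not required to commute.

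The reductions create a gap in the optimal value of (2). They therefore also limit every efficiently computable convex relaxation of (2).

### 2.3. Comparison with related results

**The guarantees of Colombo & Vlassis (2016a;b).** These are first order in the noise, and they require the noise to be small in terms of the joint eigengap and $\kappa(Z)^4$. Theorem 3(a) has no remainder term, eigengap or smallness condition. It bounds the residual, whereas their results bound the distance to an exact triangularizer.

**Tractable special cases.** A single complex matrix can be decomposed with small backward error in polynomial time (Banks et al., 2023; Colbrook, 2026). Exact joint triangularization is also tractable (Malvetti, 2023). For symmetric matrices near a commuting family, He & Kressner (2024) obtain a residual $O^*(\sigma)$ without eigengaps. Theorem 3(b) shows that their result has no nonsymmetric counterpart. For nonsymmetric families, He et al. (2024) give first-order bounds on semisimple joint eigenvalues.

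**Negative results for tensors.** Hillar & Lim (2013) prove that best rank-one approximation is NP-hard. Beltrán et al. (2019) show that pencil-based decomposition algorithms are forward unstable. Corollary 1 applies to all efficient algorithms and to exponential approximation factors. Its hard instances lie near tensors with two invertible factor matrices, for which the noiseless problem is easy.

**Feedback arc set.** If the $M_k$ are matrix units and $U$ is restricted to permutations, (2) is the minimum feedback arc set problem. That problem can be approximated within $O(\log d\log\log d)$ (Even et al., 1998). By Theorem 2, the general problem cannot be approximated within $2^{d^{1-\gamma}}$.

**Sources of the techniques.** The algorithm combines clustering of the eigenvalues of a random linear combination (Corless et al., 1997), ellipsoidal norms for sets of matrices (Blondel & Nesterov, 2005), and volume-increasing column exchanges (Gu & Eisenstat, 1996). The perturbation $SK\Gamma$ in Section 4.2 is modeled on static output feedback, for which pole placement is NP-hard (Fu, 2004).

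## 3. A global algorithm for approximate joint Schur decomposition

Both upper bounds follow from one statement. It converts near-diagonality in an unknown basis into near-triangularity in a computed orthonormal basis.

**Proposition 1.** *Let $\mathscr M$, $\delta>0$ and $K\ge1$ be given. Suppose that there are an invertible $G$ with $\kappa(G)\le K$ and diagonal $\Lambda_k$, all over $\mathbb F$, such that*

$$\sum_k\|G^{-1}M_kG-\Lambda_k\|^2\le\delta^2.$$

*Then a randomized algorithm finds $U$ with $r(U)\le\chi\,\delta$. Its running time is polynomial in the bit size of $\mathscr M$ and $\delta$ and in $\log K$.*

The conditioning of $G$ affects the running time but not the residual.

### 3.1. Ordering the columns of a basis

**Lemma 1.** *The columns of an invertible rational matrix $Z$ can be reordered in polynomial time so that its QR factorization $Z=UR$ satisfies, for every matrix $N$,*

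$$\|\mathrm{low}(RNR^{-1})\|\le f(d)\,\|N\|,\qquad f(d)=(4d)^{\lceil\log_2d\rceil}.$$

*Proof.* We use induction on $d$, the case $d=1$ being trivial. Let $n=\lfloor d/2\rfloor$ and write

$$R=\begin{pmatrix}R_1&R_1Y\\0&R_2\end{pmatrix},$$

with $R_1$ of order $n$. For $i\le n$, the distance from column $i$ to the span of the other $n-1$ leading columns is $1/\|e_i^TR_1^{-1}\|$. Exchanging columns $i$ and $n+j$ therefore multiplies the Gram determinant of the first $n$ columns by

$$|Y_{ij}|^2+\|e_i^TR_1^{-1}\|^2\,\|R_2e_j\|^2.$$

Perform exchanges until all these factors are at most 4. Summing over $i$ and $j$ then gives

$$\|Y\|^2+\|R_1^{-1}\|^2\|R_2\|^2\le4n(d-n)\le d^2.\tag{3}$$

Next, order the columns of $R_1$ and of $R_2$ recursively. This leaves the norms in (3) unchanged.

The lower left block of $RNR^{-1}$ is $R_2N_{21}R_1^{-1}$. Its diagonal blocks are

$$R_1(N_{11}+YN_{21})R_1^{-1},\qquad R_2(N_{22}-N_{21}Y)R_2^{-1}.$$

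Hence

$$\|\mathrm{low}(RNR^{-1})\|\le\big(d+2(1+d)f(\lceil d/2\rceil)\big)\|N\|\le f(d)\|N\|.$$

Every determinant used in the recursion is a ratio of principal minors of $Z^*Z$, and so is a positive rational of polynomial bit size. Each exchange at least quadruples such a determinant, so there are polynomially many exchanges. ∎

### 3.2. The algorithm

Put $h=d^2m\,\delta$, and let $\nu$ be $\delta$ times a sufficiently large fixed polynomial in $d$ and $m$.

(i) *Clustering.* Draw $\mu_1,\dots,\mu_m$ independently and uniformly from $\{1,\dots,d^2\}$, and set $A=\sum_k\mu_kM_k$. Compute the eigenvalues of $A$ to within $h$, and link two of them if their computed distance is at most $6dh$. For each connected group $g$, compute the spectral projector $\Pi_g$. Set

$$\lambda_{kg}=\frac{\mathrm{Tr}(M_k\Pi_g)}{\mathrm{Tr}\,\Pi_g},\qquad N_k=M_k-\sum_g\lambda_{kg}\Pi_g.$$

(ii) *Balancing.* Define $\Phi(X)=\sum_{k,g}\Pi_gN_kXN_k^*\Pi_g^*$ and solve the linear system

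$$H=\sum_g\Pi_g\Pi_g^*+\nu^{-2}\Phi(H).\tag{4}$$

Factor $\Pi_gH\Pi_g^*=Z_gZ_g^*$ with $Z_g$ of full column rank. Let $\tilde Z$ be the concatenation of the $Z_g$.

(iii) *Ordering.* Order the columns of $\tilde Z$ by Lemma 1 and return this basis.

### 3.3. Global guarantees

*Proof of Proposition 1.* Write $\|X\|_G=\|G^{-1}XG\|$ and $a_i=\sum_k\mu_k[\Lambda_k]_{ii}$. Then $G^{-1}AG=\mathrm{diag}(a)+F$ with $\|F\|\le h$.

With probability at least $1/2$,

$$|[\Lambda_k]_{ii}-[\Lambda_k]_{jj}|\le2|a_i-a_j|\qquad\text{for all }i,j,k.\tag{5}$$

To see this, fix $i<j$, take the $k$ that maximizes the left side, and condition on the other coefficients. At most one value of $\mu_k$ violates the inequality. A union bound over the pairs gives (5), which we now assume.

Consider the open discs of radius $2h$ around the $a_i$. Outside their union, the resolvent of $G^{-1}AG$ has spectral norm at most $1/h$. So the union contains all eigenvalues. Each of its components has diameter at most $4dh$, and hence the eigenvalues in one component belong to one group.

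Let $\Omega_g$ be the union of the components that meet group $g$. It has diameter $O^*(\delta)$ and its boundary has length at most $4\pi dh$. Choose $j=j(g)$ with $a_j\in\Omega_g$. Integrating $(z-A)^{-1}$ and $(z-a_j)(z-A)^{-1}$ over the boundary gives

$$\|\Pi_g\|_G=O^*(1),\qquad\|(A-a_jI)\Pi_g\|_G=O^*(\delta).$$

It follows that $(\mathrm{diag}(a)-a_jI)\,G^{-1}\Pi_gG=O^*(\delta)$. Applying (5) row by row, we get

$$\|(M_k-[\Lambda_k]_{jj}I)\Pi_g\|_G=O^*(\delta).$$

Taking traces shows that $\lambda_{kg}=[\Lambda_k]_{jj}+O^*(\delta)$. Since $N_k=\sum_g(M_k-\lambda_{kg}I)\Pi_g$, we have

$$\|\Pi_g\|_G=O^*(1),\qquad\|N_k\|_G=O^*(\delta).\tag{6}$$

If $\mathbb F=\mathbb R$, each $\Omega_g$ is symmetric about the real axis, so the $\Pi_g$ are real.

By (6), the spectral radius of $\Phi$ is at most $\sum_{k,g}\|\Pi_gN_k\|_G^2\le\nu^2/2$. The Neumann series for (4) therefore converges. It shows that

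$$H\succ0,\qquad H=\sum_g\Pi_gH\Pi_g^*=\tilde Z\tilde Z^*,\qquad\Phi(H)\preceq\nu^2H.$$

The matrices $\tilde Z^{-1}\Pi_g\tilde Z$ are coordinate projectors. Hence $\tilde Z^{-1}M_k\tilde Z$ is a diagonal matrix plus $\tilde Z^{-1}N_k\tilde Z$, and

$$\sum_k\|\tilde Z^{-1}N_k\tilde Z\|^2=\mathrm{Tr}\big(\tilde Z^{-1}\Phi(H)\tilde Z^{-*}\big)\le d\nu^2.$$

After step (iii), write $\tilde Z=UR$, so that $U^*M_kU=R(\tilde Z^{-1}M_k\tilde Z)R^{-1}$. The diagonal summand contributes an upper triangular matrix. Lemma 1 then gives $r(U)\le f(d)\sqrt d\,\nu\le\chi\delta$.

It remains to account for precision. Eigenvalues and generalized eigenspaces of a rational matrix can be computed to polynomially many bits in polynomial time (Cai, 1994). We have $\|\Pi_g\|=O^*(K)$ and $\|X\|_G\le K\|X\|$. Rounding orthonormal bases of the ranges of the $\Pi_g$ to polynomially many bits therefore gives rational complementary projectors that still satisfy (6). The rest of the argument uses only (6). The matrix $H$ is then rational of polynomial bit size, so $\tilde Z$ can also be rounded, at the cost of a constant factor. ∎

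*Proof of Theorem 1(a).* Let $U_\circ$ minimize (2), put $\theta=\sigma^{1/d}$, and take $G=U_\circ\,\mathrm{diag}(1,\theta,\dots,\theta^{d-1})$. The diagonal factor multiplies entry $(i,j)$ of $U_\circ^*M_kU_\circ$ by $\theta^{j-i}$. The strictly upper parts then have total norm at most $\theta\|\mathscr M\|$. The strictly lower parts have total norm at most $\theta^{1-d}\sigma\|\mathscr M\|=\theta\|\mathscr M\|$. Apply Proposition 1 with $K=1/\sigma$ and a rational $\delta$ between $2\theta\|\mathscr M\|$ and $4\theta\|\mathscr M\|$. ∎

*Proof of Theorem 3(a).* Apply Proposition 1 with $G=Z$, $K=\kappa$ and $\delta=\kappa\sigma$. ∎

## 4. Lower bounds

All instances below are real. In the satisfiable case we exhibit a real solution, and in the other case we exclude complex solutions, so each reduction covers both fields. To distinguish the two cases, one runs the supposed algorithm for its allotted time and evaluates $\mathscr L$ on the output.

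### 4.1. Nearly triangular matrices

We use the following form of the PCP theorem (Feige, 1998). Consider 3-CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from *far* ones, in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

**Proposition 2.** *Given such a formula with $n$ clauses, an integer $L\ge1$ in unary and a rational $\tau\in(0,1/2]$, one can construct in polynomial time a tuple $\mathscr M$ with $m=O(d)$ and with $d=\Theta(nL)$ independent of $\tau$, such that:*

*(i) if the formula is satisfiable, then $\rho_{\mathbb R}(\mathscr M)\le6\tau^L\|\mathscr M\|$;*

*(ii) if it is far, then $\rho_{\mathbb C}(\mathscr M)\ge c_0\,\tau L^{-1/2}\|\mathscr M\|$.*

*Here $c_0>0$ is absolute. The same holds with $m=2$ if $L^{-1/2}$ is replaced by $d^{-3/2}$.*

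The construction uses chains of invertible maps that magnify a tilt of size $\tau^L$ into the choice of a label. The assignment is invisible at one end of a chain, yet breaking the chain anywhere costs an amount of order $\tau$.

*Proof.* **Construction.** Join each clause $u$ to each of its variables $v$ by an edge. Let the labels $1,\dots,9$ name the seven satisfying assignments of a clause, or the two values of a variable, with repetitions. A pair $(a,b)$ of labels is *forbidden* on the edge $(u,v)$ if the two labels disagree on $v$. In a far formula, every labeling puts a forbidden pair on at least $\varepsilon_0n$ edges.

The space is an orthogonal sum of *blocks*. For each clause or variable $x$ and each $j=0,\dots,L$, there is a block $V_{x,j}=\mathbb R^9$. For each edge and each pair forbidden on it, there is a one-dimensional block. Put

$$w=\tfrac13(1,\dots,1)^T,\qquad T=I-(1-\tau)ww^T.$$

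The matrix $T$ is symmetric with eigenvalues $1$ and $\tau$. An *arrow* is a matrix that maps one block into another and vanishes on the remaining blocks. We use three kinds.

- *Chain arrows.* For $0\le j<L$, take $T:V_{u,j}\to V_{u,j+1}$ for each clause $u$, and $T:V_{v,j+1}\to V_{v,j}$ for each variable $v$.
- *Test arrows.* For $(a,b)$ forbidden on $(u,v)$, take $e_a^T$ from $V_{u,L}$ to the corresponding one-dimensional block, and $e_b$ from that block to $V_{v,L}$.
- *Return arrows.* For each edge $(u,v)$, take $ww^T:V_{v,0}\to V_{u,0}$.

The tuple $\mathscr M$ consists of all arrows and all orthogonal projectors onto blocks. Each member has spectral norm 1, and $\|\mathscr M\|^2=O(nL)$.

**Satisfiable case.** Choose labels $a(u)$ and $b(v)$ with no forbidden pair. Let $y_{u,j}\in V_{u,j}$ and $z_{v,j}\in V_{v,j}$ be the unit vectors along $T^{j-L}e_{a(u)}$ and $T^{j-L}e_{b(v)}$. Then $T$ maps $y_{u,j}$ to a multiple of $y_{u,j+1}$, and it maps $z_{v,j+1}^\perp$ onto $z_{v,j}^\perp$. Orthogonal complements are taken within blocks.

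The vector $T^{-L}e_a$ is a positive multiple of $w+\tau^L(3e_a-w)$, and $3e_a-w$ is orthogonal to $w$ with norm $\sqrt8$. So $y_{u,0}$ and $z_{v,0}$ are within $3\tau^L$ of $w$. Replace each return arrow by $y_{u,0}z_{v,0}^T$. This changes the tuple by at most $6\tau^L\|\mathscr M\|$.

Now list orthonormal bases of the following subspaces, in this order:

1. the $z_{v,j}^\perp$, by increasing $j$;
2. the one-dimensional blocks with $b\ne b(v)$;
3. the lines through $y_{u,j}$, by decreasing $j$;
4. the lines through $z_{v,j}$, by increasing $j$;
5. the other one-dimensional blocks;
6. the $y_{u,j}^\perp$, by decreasing $j$.

Every arrow maps each of these subspaces into the sum of earlier ones. For the vector $y_{u,L}=e_{a(u)}$, this holds because a forbidden pair $(a(u),b)$ has $b\neq b(v)$. The projectors are diagonal in this basis. The modified tuple is therefore triangular, which proves (i).

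**Far case.** Let $U$ be unitary, and let $P_i$ project onto the span of its first $i$ columns, for $0\le i\le d$. Define

$$\ell(M)=\max_i\|(I-P_i)MP_i\|.$$

Then $\ell(M)\le\|\mathrm{low}(U^*MU)\|$. Inserting $P_i+(I-P_i)$ between two factors gives

$$\ell(MN)\le\|M\|_2\,\ell(N)+\ell(M)\,\|N\|_2.\tag{7}$$

We read a labeling from $U$. For $e_a\in V_{u,L}$, the sequence $\|P_ie_a\|^2$ is nondecreasing in $i$. Let $a(u)$ be a label for which it reaches $1/10$ first. For $e_b\in V_{v,L}$, the sequence $\|(I-P_i)e_b\|^2$ is nonincreasing. Let $b(v)$ be a label for which it stays at least $1/10$ longest.

Attach to each edge $(u,v)$ its test and return arrows, together with the chain arrows and block projectors of $u$ and $v$. A matrix is attached to at most five edges. Put $\varepsilon=\tau/20$.

*Claim: if $(a(u),b(v))$ is forbidden on $(u,v)$, then some attached matrix has $\ell(M)>\varepsilon$.*

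Suppose not. Fix $i$, write $P=P_i$, and let $E$ be an attached block projector. We have

$$\|(I-E)PE\|^2=\mathrm{Tr}\big(EPE-(EPE)^2\big)=\|(I-P)EP\|^2\le\varepsilon^2.$$

Let $Q$ be the spectral projector of $EPE$ for the eigenvalues in $[1/2,1]$. A number $x\in[0,1]$ is within $2x(1-x)$ of $\{0,1\}$. Hence

$$|\mathrm{Tr}(EP)-\mathrm{rank}\,Q|\le2\varepsilon^2,\qquad\|PE-Q\|\le\varepsilon+2\varepsilon^2\le2\varepsilon.\tag{8}$$

For an attached chain or return arrow $M=E'ME$, it follows that

$$\|(E'-Q')MQ\|\le\ell(M)+4\varepsilon\le5\varepsilon<\tau.\tag{9}$$

Along a chain arrow this forces $\mathrm{rank}\,Q'\ge\mathrm{rank}\,Q$. Otherwise some unit vector $x$ in the range of $Q$ has $Q'Mx=0$, while $\|Mx\|\ge\tau$.

Let $k_{x,j}(i)$ be the rank of $Q$ for the block $V_{x,j}$, and take the first $i$ with $k_{u,0}(i)\ge1$. At index $i-1$, inequality (9) for the return arrow gives $k_{v,0}(i-1)\le8$. Since $P_i-P_{i-1}$ is a projector of rank one, (8) shows that the integer $k_{u,0}+k_{v,0}$ increases by at most 1 at this step. So $k_{v,0}(i)\le8$ as well.

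Following the two chains gives $k_{u,L}(i)\ge1$ and $k_{v,L}(i)\le8$. By (8), some $e_a\in V_{u,L}$ has $\|P_ie_a\|^2\ge1/10$, and some $e_b\in V_{v,L}$ has $\|(I-P_i)e_b\|^2\ge1/10$. By the definition of the labels, we may take $a=a(u)$ and $b=b(v)$. Thus $\ell(e_be_a^T)\ge1/10$. But $e_be_a^T$ is a product of two attached test arrows, so (7) gives $\ell(e_be_a^T)\le2\varepsilon\le1/20$. This proves the claim.

The claim yields $\mathscr L(U)\ge\varepsilon_0n\varepsilon^2/5$. Together with $\|\mathscr M\|^2=O(nL)$, this proves (ii).

**Two matrices.** Number the block projectors $E_1,E_2,\dots$, put $A=\sum_jjE_j$, and let $B$ be the sum of all arrows. No two arrows share both source and target, so each arrow has the form $E_{j'}BE_j$. Each block meets a bounded number of arrows, so $\|B\|_2=O(1)$. Also $\|(A,B)\|=O(d^{3/2})$.

The satisfiable case is unchanged. For the far case, any orthogonal projector $P$ satisfies

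$$2\|(I-P)AP\|^2=\sum_{j,j'}(j-j')^2\|E_jPE_{j'}\|^2\ge2\|(I-P)E_lP\|^2\qquad\text{for every }l.$$

So $\ell(E_l)\le\ell(A)$. By (7), every member $M$ of the original tuple has $\ell(M)=O(r(U))$, where $r(U)$ is now the residual of the pair. The claim gives $r(U)\ge c_1\tau$ for an absolute $c_1>0$. ∎

*Proof of Theorem 1(b).* Use the pair. Since $d=\Theta(nL)$, we can choose $L$ polynomial in $n$ with $L\ge2d^{1-\gamma}$. For $\sigma=6\tau^L$, the guarantee is at most $6\cdot2^{p(d)}\tau^2$. This is less than $c_0\tau d^{-3/2}$ for a suitable $\tau$ of polynomial bit size. ∎

*Proof of Theorem 2.* Take $\tau=1/2$ and the least $L$ with $6\cdot2^{-L}\le\sigma$. If $\sigma$ is fixed, so is $L$. If $\sigma=2^{-\lfloor d^{1-\gamma}\rfloor}$ with $d=\Theta(nL)$, then $L$ is polynomial in $n$. In both cases minimality gives $L=O(\log(1/\sigma))$, and Proposition 2 applies. ∎

### 4.2. Nearly commuting matrices

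The preceding instances are far from commuting. For Theorem 3(b) we need a way to express a Boolean choice by commuting matrices.

For $y\in\mathbb C$ and $0<s\le1$, define the $2\times2$ matrices $X=y\,e_1e_2^T$ and $Y=(1-y)\,e_2e_1^T$. Then define the $6\times6$ matrices

$$A(y)=\begin{pmatrix}0&I&0\\0&0&s^{-1}I\\sX&0&0\end{pmatrix},\qquad B(y)=A(y)^2+I_3\otimes Y=\begin{pmatrix}Y&0&s^{-1}I\\X&Y&0\\0&sX&Y\end{pmatrix}.$$

They commute for $y\in\{0,1\}$, and $\|A(1)-A(0)\|=s$. The map $y\mapsto B(y)$ is affine. Its slope $B(1)-B(0)$ is strictly lower triangular and has norm $O(1)$.

**Lemma 2.** *Let $q\ge1$, $|y|\le q$ and $\varepsilon\le1/4$. If matrices within $\varepsilon$ of $A(0)$ and $B(y)$ have a common eigenvector, then $\min(|y|,|1-y|)=O(q^3\varepsilon)$, uniformly in $s$.*

*Proof.* Let $(v_1,v_2,v_3)$ be a common unit eigenvector, with eigenvalues $\lambda$ and $\mu$. Up to errors of norm at most $\varepsilon$,

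$$v_2\approx\lambda v_1,\qquad s^{-1}v_3\approx\lambda v_2,\qquad0\approx\lambda v_3,\tag{10}$$

$$Yv_1+s^{-1}v_3\approx\mu v_1,\qquad Xv_1+Yv_2\approx\mu v_2,\qquad sXv_2+Yv_3\approx\mu v_3.\tag{11}$$

First, $\mu=O(q)$. If $\|v_1\|<1/2$, this follows from the last two relations in (11). Otherwise (10) gives $\lambda=O(1)$ and $s^{-1}v_3=O(1)$, and it follows from the first relation in (11).

That relation now gives $s^{-1}\|v_3\|\le O(q)\|v_1\|+\varepsilon$. So $\lambda=O(q)$ by (10). Consequently

$$1\le\|v_1\|+\|v_2\|+\|v_3\|\le O(q)\|v_1\|+2\varepsilon,$$

and $1/\|v_1\|=O(q)$.

Substituting (10) into (11) gives

$$Yv_1=(\mu-\lambda^2)v_1+O(q\varepsilon),\qquad Xv_1=\lambda^3v_1+O(q^2\varepsilon).$$

For $x=v_1/\|v_1\|$, the determinants $\det[Xx,\,x]=y\,x_2^2$ and $\det[x,\,Yx]=(1-y)x_1^2$ are therefore $O(q^3\varepsilon)$. One of $|x_1|^2$ and $|x_2|^2$ is at least $1/2$. ∎

We reduce from positive 1-in-3-SAT, which is NP-complete (Schaefer, 1978). An instance is a list of equations $y_u+y_v+y_w=1$, to be solved with $y\in\{0,1\}^n$.

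**Proposition 3.** *Given such an instance and an integer $q$, written in binary and exceeding a fixed polynomial in the instance size, one can construct in polynomial time a rational pair $(\hat A,\hat B)$ of norm $O^*(q^{10})$, whose order $d$ does not depend on $q$, such that:*

*(i) if the instance is solvable, the pair is within $O^*(q^{-80})$ of a pair $(Z\Lambda_1Z^{-1},Z\Lambda_2Z^{-1})$, with $Z$ and the diagonal $\Lambda_k$ real, for which $\kappa(Z)$ and the inverse joint eigengap are at most $q^{O(1)}$;*

*(ii) otherwise, $\rho_{\mathbb C}(\hat A,\hat B)>q^{-79}$.*

*Proof.* **Construction.** Put

$$t=q^{-5},\qquad s=t^6,\qquad\alpha=t^{12},\qquad\beta=t^{14}.$$

Let $K=[K_1,\dots,K_n]$ be a row of unknown $6\times6$ matrices. We define *cells* $j=1,\dots,J$. Each consists of a $6\times6$ matrix $A_j$ and an affine map $B_j(K)=N_j+\sum_vK_v\Gamma_{vj}$.

| Cell | $A_j$ | $B_j(K)$ |
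|---|---|---|
| Boolean, one for each variable $v$ | $A(0)$ | $B(0)+K_v\,(B(1)-B(0))$ |
| Scalar, one for each $v$ and each $Q\in\mathscr Q$ | $Q$ | $K_v$ |
| Equation, one for each equation | $e_1e_2^T$ | $(K_u+K_v+K_w-I)\,e_2e_1^T$ |
| Last, $j=J$ | $0$ | $-\sum_{i<J}\sum_vK_v\Gamma_{vi}$ |

Here $\mathscr Q$ consists of the matrices $e_ae_b^T$ with $a\ne b$ and $(e_1+e_b)(e_1-e_b)^T$ with $b\ne1$. They have square zero and span the traceless $6\times6$ matrices.

Let $d=6J$. Let $S$ be the $d\times6$ stack of identity matrices, and let $\Gamma$ be the $6n\times d$ matrix with blocks $\Gamma_{vj}$. The $j$th diagonal block of $SK\Gamma$ is $B_j(K)-N_j$. The last cell ensures that $\Gamma S=0$, and the scalar cells ensure that $\Gamma\Gamma^T\succeq I$.

Let $P_-$ and $P_+$ be the orthogonal projectors onto the ranges of $S$ and $\Gamma^T$. They are rational and mutually orthogonal. Set

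$$D=tP_-+(I-P_--P_+)+t^{-1}P_+,\qquad\Delta=\mathrm{diag}(jI_6)_{j\le J},$$

$$\hat A=\alpha D\,\mathrm{diag}(A_j)\,D^{-1},\qquad\hat B=D\big(\Delta+\beta\,\mathrm{diag}(N_j)\big)D^{-1}.$$

Since $\kappa(D)=t^{-2}$ and $A_j,N_j=O(1/s)$, the pair has norm $O^*(t^{-2})=O^*(q^{10})$.

Conjugation by $D$ singles out the perturbations of the form $SK\Gamma$. In one direction,

$$D(SK\Gamma)D^{-1}=t^2SK\Gamma.\tag{12}$$

In the other, for any matrix $E$ we have $P_-EP_+=SK_E\Gamma$ for some $K_E$ with $\|K_E\|\le\|E\|$, because $S^TS\succeq I$ and $\Gamma\Gamma^T\succeq I$. Hence

$$D^{-1}ED=t^{-2}SK_E\Gamma+O(t^{-1}\|E\|).\tag{13}$$

**Solvable case.** Let $y$ be a solution and set $K_v=y_vI$. In the Boolean cell of $v$, replace $A(0)$ by $A(y_v)$, a change of at most $s$. Each cell is now a commuting pair of one of three forms:

- $(T,T^2)$ with $T=A(1)$ nilpotent;
- $(T\otimes I,\;T^2\otimes I+I\otimes T')$ with $T$ and $T'$ nilpotent;
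- a scalar matrix together with the sum of a scalar matrix and a nilpotent $T$.

The last cell has the third form because each $\Gamma_{vj}$ with $j<J$ is scalar or strictly lower triangular.

All these nilpotent matrices are real and have norm $O^*(1/s)$. Add $s^2\mathrm{diag}(1,2,\dots)$ to each of them, in a real orthonormal basis in which it is triangular. We obtain pairs

$$A_j^\circ=A_j+O^*(s),\qquad B_j^\circ=B_j(K)+O^*(s)$$

that are jointly diagonalizable over $\mathbb R$, with joint eigenvalues at least $s^2$ apart. Back substitution in order at most 6 shows that their eigenvector matrices have condition number at most $q^{O(1)}$.

The diagonal blocks of $\Delta$ are distinct integer multiples of $I$. So there is a real $\Xi=O^*(1)$ such that $\Xi\Delta-\Delta\Xi$ equals $SK\Gamma$ with its diagonal blocks removed. For $G=I+\beta\Xi$,

$$G\,\alpha\,\mathrm{diag}(A_j^\circ)\,G^{-1}=\alpha\,\mathrm{diag}(A_j)+O^*(\alpha s+\alpha\beta/s),$$

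$$G\big(\Delta+\beta\,\mathrm{diag}(B_j^\circ)\big)G^{-1}=\Delta+\beta\,\mathrm{diag}(N_j)+\beta SK\Gamma+O^*(\beta s+\beta^2/s).$$

Both remainders are $O^*(t^{18})$. After conjugation by $D$ they are $O^*(t^{16})$. By (12), the term $\beta SK\Gamma$ also becomes $O^*(t^{16})$, and $t^{16}=q^{-80}$.

The conjugated left sides are jointly diagonalized by $DG$ times the block diagonal matrix of cell eigenvectors. Their joint eigenvalues are at least $\beta s^2$ apart. This proves (i).

**Unsolvable case.** Suppose that $(\hat A+E_A,\hat B+E_B)$ is jointly triangularizable over $\mathbb C$, with $\|E_A\|,\|E_B\|\le q^{-79}=q\beta t^2$. We construct a solution of the instance.

Conjugate by $D^{-1}$ and use (13). We obtain a jointly triangularizable pair

$$A'=\alpha\,\mathrm{diag}(A_j)+O(q\beta),\qquad B'=\Delta+F,$$

where

$$F=\beta\big(\mathrm{diag}(N_j)+SK\Gamma+O(qt)\big),\qquad\|K\|\le q.$$

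In particular, $F=O^*(\beta/s)=O^*(t^8)$.

Fix a cell $j$, and let $I_j$ be the $j$th block column of the identity. Let $\Pi$ be the spectral projector of $B'$ for the disc $|z-j|<1/2$. The resolvent identity gives $\Pi=I_jI_j^T+O(\|F\|)$, so $\Pi$ has rank 6. Put

$$V=\Pi I_j,\qquad V'=(I_j^T\Pi I_j)^{-1}I_j^T\Pi.$$

Then $V'V=I$ and $VV'=\Pi$. Also $V=I_j+O(\|F\|)$ and $V'=I_j^T+O(\|F\|)$.

Since $\Pi$ is a polynomial in $B'$, the matrices $\Pi A'\Pi$ and $\Pi(B'-jI)\Pi$ preserve the flag that triangularizes $A'$ and $B'$. Intersecting this flag with the range of $\Pi$ shows that

$$A'_j=\alpha^{-1}V'A'V,\qquad B'_j=\beta^{-1}V'(B'-jI)V$$

are jointly triangularizable. Moreover,

$$V'(\Delta-jI)V=(V'-I_j^T)(\Delta-jI)(V-I_j)=O^*(\|F\|^2).$$

Therefore

$$\begin{aligned}A'_j&=A_j+O^*(q\beta/\alpha+\|F\|/s)=A_j+O^*(q^{-9}),\\B'_j&=B_j(K)+O^*(qt+\|F\|^2/\beta)=B_j(K)+O^*(q^{-4}).\end{aligned}\tag{14}$$

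The same $K$ appears in every cell.

In a scalar or equation cell, $A_j^2=0$. So the eigenvalues of $A'_j$ are $O^*(q^{-9/2})$, while those of $B'_j$ are $O^*(q)$. Computing $\mathrm{Tr}(A'_jB'_j)$ in a triangularizing basis and using (14), we find

$$\mathrm{Tr}\big(A_jB_j(K)\big)=O^*(q^{-7/2}).$$

Put $y_v=\mathrm{Tr}(K_v)/6$, so that $|y_v|\le q$. The scalar cells give $K_v=y_vI+O^*(q^{-7/2})$. The equation cells then give

$$y_u+y_v+y_w=1+O^*(q^{-7/2}).$$

In the Boolean cell of $v$, the pair $(A'_j,B'_j)$ is within $O^*(q^{-7/2})$ of $(A(0),B(y_v))$. By Lemma 2, $y_v$ is within $O^*(q^{-1/2})$ of $0$ or $1$. Once $q$ exceeds a fixed polynomial, rounding the $y_v$ solves every equation. This proves (ii). ∎

*Proof of Theorem 3(b).* Divide the pair by $p_1(d)q^{10}$, where the fixed polynomial $p_1$ makes its norm at most 1. Solvable instances then satisfy (1) with known bounds $\sigma=O^*(q^{-90})$ and $\kappa=q^{O(1)}$. On unsolvable instances every residual exceeds $q^{-89}/p_1(d)$.

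Choose $c$ so that $\kappa^c\le q^{0.05}$. The promised residual is then $2^{p(d)}O^*(q^{-89.05})$. This is below the threshold for a suitable $q$ of polynomial bit size. With $p(d)$ in place of $2^{p(d)}$, a polynomially bounded $q$ suffices. ∎

*Proof of Corollary 1.* With the rescaled pair, form the tensor with slices $\hat A$, $\hat B$ and $I-\hat A-\hat B$. On solvable instances it is within $O^*(q^{-90})$ of a real tensor of rank $d$, two of whose factor matrices are $Z$ and $Z^{-T}$.

Conversely, suppose that a complex tensor of rank at most $d$ lies at distance $\eta\le1/4$. Its slices are $m_k=Z_1\Lambda_kZ_2^T$ with $Z_1,Z_2$ square and $\Lambda_k$ diagonal. Their sum $\bar m$ is within $\sqrt3\,\eta$ of $I$, so $\bar m$, $Z_1$ and $Z_2$ are invertible. The matrices $m_1\bar m^{-1}$ and $m_2\bar m^{-1}$ are jointly diagonalized by $Z_1$ and lie within $O(\eta)$ of $\hat A$ and $\hat B$. On unsolvable instances, $\eta$ is therefore at least a constant times $q^{-89}/p_1(d)$. Taking $q$ of sufficiently large polynomial bit size makes the ratio between the two cases exceed $2^{p(d)}$. ∎

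## 5. Conclusions

The best exponent that a polynomial-time algorithm can attain for approximate joint Schur decomposition is $d^{-1+o(1)}$, unless RP = NP. The problem stays hard at constant noise levels. For noisy commuting matrices, the global minimizer has a residual no larger than the noise, but efficient algorithms must lose a power of the condition number.

Some questions remain open. We have no matching algorithm for Theorem 2. In the model (1), we do not know the optimal power of $\kappa(Z)$, or whether a residual $O^*(\sigma^{c})$ is attainable for some fixed $c>0$ without any dependence on $\kappa(Z)$. Finally, our lower bounds use adversarial noise and nonsymmetric tensors, so they do not exclude a stronger guarantee under random noise.
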